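\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bR}{\mathbf R}
\newcommand{\dA}{d_{\mathrm{AIRM}}}
\newcommand{\dF}{d_{\mathrm{FR}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Affine-Invariant Distance between Stationary Covariance Models:\\
Exact Consistency Range and Finite-Window Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

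\begin{document}
\maketitle

\begin{abstract}
This paper studies the affine-invariant distance between the $N$-sample covariance matrices of two stationary processes. For continuous, strictly positive scalar spectra, Yang, Li and Yu showed that its square divided by $N$ tends to the squared $L^2$ distance between the log-spectra. We find the exact range of this limit, allowing vector processes and singular spectral components. For a given first model, it holds for every second model if and only if the log-determinant of the first spectral density is square integrable. Otherwise an arbitrarily small perturbation makes the normalized distance diverge.

We then determine the finite-window error for scalar processes. Under an $H^{1/2}$ condition it converges to an explicit constant. For spectra with finitely many power-law zeros, poles and jumps, including the standard long-memory models, it equals $A\log^2N+B\log N+C_0$ up to a polynomially small remainder, with explicit $A$ and $B$. The proof writes the squared distance as an integral of Toeplitz log-determinants and localizes the prediction error at the singularities.
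\end{abstract}

\section{Introduction}

A wide-sense stationary (WSS) process with spectral density $S$, observed over $N$ samples, has a Toeplitz covariance matrix $\bR_N(S)$. Two processes can be compared through these matrices, using the affine-invariant Riemannian metric (AIRM), or through their spectra, using the spectral Fisher--Rao distance $\dF$, which is the $L^2$ distance between log-spectra \cite{JNG}. Yang, Li and Yu \cite[Theorem~3.1]{YLY} connect the two by proving
\begin{equation}\label{eq:source}
\lim_{N\to\infty}\frac1N\dA^2\big(\bR_N(S_1),\bR_N(S_2)\big)=\dF^2(S_1,S_2)
\end{equation}
for continuous, strictly positive scalar spectra. These hypotheses exclude long memory, spectral nulls, band edges and spectral lines, and the theorem gives no rate. For which models is \eqref{eq:source} true, and how large is the error for a window of length $N$?

The generalized eigenvalues of two Toeplitz matrices are known to be distributed like $S_2/S_1$ under very weak assumptions, also for matrix symbols \cite{Serra,BGS}. Such results concern bounded test functions. They give \eqref{eq:source} when $S_2/S_1$ is bounded above and below, but do not control $\log^2x$ near $0$ and $\infty$. Unbounded test functions of a single Toeplitz matrix are studied in \cite{BGM}. Second-order trace formulas for a single operator go back to Widom \cite{Widom} and, for Toeplitz symbols with jumps, to Basor \cite{Basor}. For two singular symbols, the closest work we know is that of Rambour and Seghier \cite{RS}. They expand $\tr[\bR_N(S_1)^{-1}\bR_N(S_2)]$, and in some cases traces of integer powers, for one singularity $|\omega|^{2\alpha}$ with $|\alpha|<1/2$.

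In the first part of the paper we express the squared AIRM distance as an integral of log-determinants along the pencil $S_1+e^yS_2$. This leads to a necessary and sufficient condition for consistency and, for regular spectra, to the limit of the unnormalized error.

The second part treats singular spectra. Here the Fisher--Hartwig formula \cite{DIK} cannot simply be integrated in $y$. The singularity of $S_1+e^yS_2$ changes its exponent at a scale that depends on $y$, and every scale between $1/N$ and $1$ contributes. A transition of this kind was analyzed for a family with algebraic branch points in \cite{CIK}, and uniform bounds for general symbols, without constant terms, appear in \cite{BD}. For a fixed singular spectrum, the $1/n$ decay of the excess prediction error goes back to Ibragimov and Solev; see \cite{BG}. We prove an asymptotic formula for this error that is uniform along the whole pencil. It is obtained by gluing local solutions of the convex problem of Itakura and Saito \cite{IS}.

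Our results are the following.
\begin{itemize}
\item Theorem~\ref{thm:range} shows that \eqref{eq:source} holds for all second models exactly when $\log\det S_1\in L^2$. It covers matrix-valued spectral measures with arbitrary singular parts.
\item Theorem~\ref{thm:regular} evaluates $\lim_N(\dA^2-N\dF^2)$ when $\log S_1$, $\log S_2$ and $\log^2(S_2/S_1)$ lie in $H^{1/2}$. No boundedness is assumed.
\item Theorem~\ref{thm:singular}, the main result, allows finitely many jumps and power singularities of any integrable order. It gives
\[
\dA^2\big(\bR_N(S_1),\bR_N(S_2)\big)=N\dF^2(S_1,S_2)+A\log^2N+B\log N+C_0+O(N^{-c}),
\]
with $c>0$ and explicit $A$ and $B$.
\end{itemize}

Section~2 collects notation and derives the determinant representation. Sections~3 and~4 contain the two parts just described. Section~5 works out examples, and Section~6 concludes.

\section{Covariance Distances and Toeplitz Determinants}

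\subsection{Finite-Window and Spectral Distances}

Let $\T=\R/2\pi\mathbb Z$ and $dm=d\omega/2\pi$. By a \emph{model} we mean a finite positive semidefinite $p\times p$ matrix measure $d\mu=S\,dm+d\mu_{\mathrm s}$ on $\T$, with $\mu_{\mathrm s}$ singular and $S\succ0$ almost everywhere. We identify a density with its measure. The covariance matrix
\[
\bR_N(\mu)=\Big[\int e^{\ii(l-k)\omega}\,d\mu(\omega)\Big]_{k,l=0}^{N-1}
\]
is positive definite, and represents the form $\int P^{\mathrm H}d\mu\,P$ on vector polynomials in $e^{\ii\omega}$ of degree less than $N$. With $\dA(\bA,\bB)=\|\log(\bA^{-1/2}\bB\bA^{-1/2})\|_{\mathrm F}$, define
\[
D_N(\mu_1,\mu_2)=\dA^2\big(\bR_N(\mu_1),\bR_N(\mu_2)\big),\qquad
\dF^2(S_1,S_2)=\int\dA^2(S_1,S_2)\,dm.
\]
The second quantity is the multivariate distance of \cite{JNG}. For $p=1$ it equals $\int\log^2(S_2/S_1)\,dm$.

For a scalar density with $\log S\in L^1$, put $G_0(S)=0$ and
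\[
G_N(S)=\log\det\bR_N(S)-N\int\log S\,dm,\qquad g_n(S)=G_{n+1}(S)-G_n(S).
\]
Neither quantity changes when $S$ is multiplied by a positive constant. For real functions with Fourier coefficients $\hat f_k=\int fe^{-\ii k\omega}dm$, write $f_+(z)=\sum_{k\ge1}\hat f_kz^k$ and
\begin{equation}\label{eq:douglas}
Q(f,h)=\re\sum_{k\ge1}k\hat f_k\overline{\hat h_k}
=\frac12\iint\frac{\Delta f\,\Delta h}{|e^{\ii\omega}-e^{\ii\omega'}|^2}\,dm\,dm,
\qquad \Delta f=f(\omega)-f(\omega').
\end{equation}
The second equality is Douglas' formula. The space $H^{1/2}$ consists of the real $f\in L^2$ with $Q(f):=Q(f,f)<\infty$. The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Classical Determinant Asymptotics}

We use three known results.

\medskip\noindent
\textbf{(F1)} \emph{Matrix Szeg\H{o} theorem} (see \cite{DHKT}). For every model,
\[
N^{-1}\log\det\bR_N(\mu)\longrightarrow\int\log\det S\,dm\in[-\infty,\infty).
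\]

\noindent
\textbf{(F2)} \emph{Strong Szeg\H{o} theorem in Ibragimov's form} (see \cite[Chapter~6]{Simon}). If $f\in H^{1/2}$, then $e^f\in L^1$, and $G_N(e^f)$ is nonnegative and increases to $Q(f)$.

\medskip\noindent
\textbf{(F3)} \emph{One Fisher--Hartwig singularity} (see \cite[Theorem~1.1 and (1.14)]{DIK}). For $\re a>-1/2$ let
\[
f_a(\omega)=\big|(1-e^{\ii\omega})^a\big|^2,\qquad
\gamma(a)=\log\frac{|\mathsf G(1+a)|^2}{\mathsf G(1+2\re a)},
\]
where the power is the principal one and $\mathsf G$ is the Barnes function. For real $V\in C^\infty(\T)$,
\begin{equation}\label{eq:FH}
G_N(f_ae^V)-|a|^2\log N\longrightarrow\gamma(a)+Q(V)-2\re\big(\bar aV_+(1)\big).
\end{equation}
For $V=0$, the exact formula of B\"ottcher and Silbermann gives
\begin{equation}\label{eq:pure}
g_n(f_a)=\log\frac{\Gamma(n+1)\Gamma(n+1+2\re a)}{|\Gamma(n+1+a)|^2}=\frac{|a|^2}{n}+O(n^{-2}).
\end{equation}

\subsection{Log-Determinant Representation of the AIRM}

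Let $\ell(y)=\log(1+e^y)$. With $s=\ell'(y)\in(0,1)$, set
\[
\mathcal J_y(\bA,\bB)=\log\det\big((1-s)\bA+s\bB\big)-(1-s)\log\det\bA-s\log\det\bB.
\]
Up to normalization, these are the log-determinant divergences of \cite{CM}. The next identity is a form of the inversion formula for the dilogarithm. The measure $dy=ds/(s(1-s))$ also occurs in Widom's trace formula \cite{Widom}.

\begin{lemma}[Integral representation]\label{lem:rep}
For positive definite $\bA,\bB$, we have $\mathcal J_y(\bA,\bB)\ge0$ and
\[
\dA^2(\bA,\bB)=2\int_\R\mathcal J_y(\bA,\bB)\,dy.
\]
\end{lemma}

\begin{proof}
Simultaneous diagonalization by congruence reduces the claim to the scalars $1$ and $e^w$. Then
\[
\mathcal J_y=\ell(y+w)-\ell(y)-w\ell'(y)=w^2\int_0^1(1-t)\,\ell''(y+tw)\,dt.
\]
It remains to note that $\ell''>0$ and $\int_\R\ell''=1$.
\end{proof}

Now let $S_1,S_2$ be scalar densities with square-integrable logarithms. Write
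\[
E_N=D_N(S_1,S_2)-N\dF^2(S_1,S_2),\qquad S^y=S_1+e^yS_2,
\]
and let $S_*^y$ be $S_1$ for $y<0$ and $S_2$ for $y\ge0$. Apply Lemma~\ref{lem:rep} to the covariance matrices and also at each frequency. Since $\ell'(y)-\mathbf 1_{y\ge0}$ has integral zero, subtraction gives the absolutely convergent formula
\begin{equation}\label{eq:E}
\boxed{E_N=2\int_\R\big[G_N(S^y)-G_N(S_*^y)\big]\,dy.}
\end{equation}

One more integral will be used twice. For the even function $\ell_0(y)=\ell(y)-y/2$,
\begin{equation}\label{eq:Psi}
\int_\R\Big[\frac{h^2}4-\big(\ell_0(y+h)-\ell_0(y)\big)^2\Big]dy
=\Psi(h):=\int_0^{|h|}(|h|-t)\,t\coth\frac t2\,dt.
\end{equation}
To see this, write the difference as an integral of $\ell_0'(y)=\frac12\tanh\frac y2$. The identity $1-\tanh\alpha\tanh\beta=\coth(\alpha-\beta)(\tanh\alpha-\tanh\beta)$ turns the left side into $\frac12\int_0^h\int_0^h(s-t)\coth\frac{s-t}2\,ds\,dt$, which equals $\Psi(h)$.

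\section{Spectral Limit of the Finite-Window AIRM}

\subsection{Necessary and Sufficient Condition for Consistency}

We first identify the models at which \eqref{eq:source} is valid.

\begin{theorem}[Exact consistency range]\label{thm:range}
Let $\mu_1$ be a $p\times p$ model with density $S_1$.
\begin{enumerate}
\item[(a)] If $\log\det S_1\in L^2$, then every $p\times p$ model $\mu_2$, with density $S_2$, satisfies
\[
\boxed{\lim_{N\to\infty}\frac1ND_N(\mu_1,\mu_2)=\dF^2(S_1,S_2)\in[0,\infty].}
\]
\item[(b)] If $\log\det S_1\notin L^2$, then for every $\eps>0$ there is a scalar function $0\le h\le\eps$ such that
\[
\dF(S_1,S_1+h\bI)\le\eps,\qquad \lim_{N\to\infty}\frac1ND_N(\mu_1,\mu_1+h\bI)=\infty.
\]
If $S_1$ is continuous, $h$ can be taken continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Integrability of a density $S$ implies $\log_+\|S\|\in L^2$. Hence $\log\det S\in L^2$ is equivalent to $\int\tr(\log S)^2dm<\infty$, and also to square integrability of the negative part of $\log\lambda_{\min}(S)$.

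\textit{Step 1: The lower bound in (a).}
Put $\bA=\bR_N(\mu_1)$ and $\bB=\bR_N(\mu_2)$. By (F1), for each $y$,
\[
N^{-1}\mathcal J_y(\bA,\bB)\longrightarrow\int\mathcal J_y(S_1,S_2)\,dm\in[0,\infty].
\]
Only the term containing $\log\det S_2$ can be infinite. Lemma~\ref{lem:rep} and Fatou's lemma give $\liminf D_N/N\ge\dF^2$. If $\log\det S_2\notin L^2$, then $\dF=\infty$, because $|\log\det S_2-\log\det S_1|\le\sqrt p\,\dA(S_1,S_2)$. This proves (a) in that case.

\textit{Step 2: An integrable majorant.}
Suppose that $\log\det S_2\in L^2$. Let $y\le0$ and $t=e^{y/2}$. Monotonicity and concavity of $\log\det$ give
\[
\log\det(\bA+t^2\bB)\le\log\det(\bA+t\bI+t^2\bB)\le\log\det(\bA+t\bI)+t\tr\bB.
\]
The quantities $\tr\bB$, $\log\det\bA$ and $\log\det\bB$ are $O(N)$. Therefore
\[
\mathcal J_y(\bA,\bB)\le\tr\varphi(\bA)+CNt,\qquad\varphi(x)=\log(1+t/x).
\]
We bound the trace by Berezin's convexity argument. Let $P_k$ be the vector polynomials associated with an orthonormal eigenbasis of $\bA$, with eigenvalues $\lambda_k$. Then $\lambda_k\ge\int P_k^{\mathrm H}S_1P_k\,dm$ and $\sum_kP_kP_k^{\mathrm H}=N\bI$. Since $\varphi$ is decreasing and convex, Jensen's inequality gives $\varphi(\lambda_k)\le\int P_k^{\mathrm H}\varphi(S_1)P_k\,dm$. Summing over $k$,
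\[
N^{-1}\mathcal J_y(\bA,\bB)\le\int\tr\log\big(\bI+e^{y/2}S_1^{-1}\big)\,dm+Ce^{y/2}.
\]
The right side is integrable over $y\le0$, because $\int_{-\infty}^0\log(1+e^{y/2}/x)\,dy\le C(1+\log^2x)$. For $y\ge0$ use $\mathcal J_y(\bA,\bB)=\mathcal J_{-y}(\bB,\bA)$. Dominated convergence proves (a).

\textit{Step 3: The perturbation in (b).}
The min--max principle for generalized eigenvalues shows that
\begin{equation}\label{eq:mono}
\dA(\bA,\bA+\bH)\ \text{ is increasing in $\bH\succeq0$ and decreasing in $\bA\succ0$.}
\end{equation}
Let $s=\lambda_{\min}(S_1)$ and $\eps_k=2^{-k}\eps/\sqrt p$ for $k\ge1$. Choose $r_k\in(0,1)$ so that
\[
2r_k\big[\log^2(2/r_k)+k+1\big]<\eps_k^2.
\]
Let $\varphi_k$ be a continuous tent function on $\T$ with mean $1$, height $2/r_k$ and support of measure $r_k$. Set $q_k=\min(t_ks,\eps_kr_k/2)$, with $t_k>0$ chosen so that
\[
\int\log^2(1+q_k/s)\,dm=k+1.
\]
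This is possible because the integral is continuous in $t_k$, vanishes at $0$, and tends to infinity by the hypothesis.

For sufficiently small $\eta>0$ we have $\int\log^2(1+q_k/(s+\eta))\,dm>k$. Apply (a) to the pair $\mu_1+\eta\bI$, $\mu_1+(\eta+q_k)\bI$, and then use \eqref{eq:mono}. We obtain integers $N_1<N_2<\cdots$ with
\[
D_N(\mu_1,\mu_1+q_k\bI)>kN\qquad(N\ge N_k).
\]

Let $h_k(\omega)=q_k(\omega)\varphi_k(M_k\omega)$ for a large integer $M_k$. Fej\'er's lemma states that $\int f(\omega)\varphi(M\omega)\,dm\to\int f\,dm\int\varphi\,dm$ for $f\in L^1$ and $\varphi\in L^\infty$. Hence $\bR_N(h_k\bI)\to\bR_N(q_k\bI)$ for fixed $N$ as $M_k\to\infty$. Moreover,
\[
\log^2(1+h_k/s)\le2\big[\log^2(2/r_k)+\log^2(1+q_k/s)\big]\mathbf 1_{\{\varphi_k(M_k\omega)>0\}},
\]
and the lemma also applies to the right side. We can therefore fix $M_k$ so that
\[
\|\log(1+h_k/s)\|_{L^2}\le\eps_k,\qquad
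D_N(\mu_1,\mu_1+h_k\bI)>kN\quad(N_k\le N<N_{k+1}).
\]
Since $0\le h_k\le\eps_k$, the series $h=\sum_kh_k$ converges uniformly, $h\le\eps$, and $h$ is continuous if $S_1$ is. Subadditivity of $\log(1+x)$ gives $\dF(S_1,S_1+h\bI)\le\sqrt p\sum_k\eps_k=\eps$. Finally, \eqref{eq:mono} gives $D_N(\mu_1,\mu_1+h\bI)>kN$ for $N_k\le N<N_{k+1}$.
\end{proof}

\subsection{Finite-Window Correction for Regular Spectra}

From now on the models are scalar and absolutely continuous. For regular spectra, (F2) gives the limit of the integrand in \eqref{eq:E}. The next theorem justifies passing to the limit under the integral and evaluates the result.

\begin{theorem}[Constant-order correction]\label{thm:regular}
Let $u=\log S_1$, $v=\log S_2$ and $w=v-u$. If $u$, $v$ and $w^2$ belong to $H^{1/2}$, then
\begin{equation}\label{eq:regular}
\boxed{\lim_{N\to\infty}E_N=Q(u+v,w^2)-\iint\frac{\Psi\big(w(\omega)-w(\omega')\big)}{|e^{\ii\omega}-e^{\ii\omega'}|^2}\,dm\,dm,}
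\end{equation}
and this limit is finite. The condition on $w^2$ is automatic when $w$ is bounded.
\end{theorem}

\begin{proof}
\textit{Step 1: Convexity bounds for the determinant.}
Write $\mathcal G_N(f)=G_N(e^f)$ for $f\in H^{1/2}$. By Heine's identity (see \cite[(2.10)]{DIK}),
\[
\mathcal G_N(f)=\log\mathbb E\,e^{Y(f)},\qquad Y(f)=\sum_{k=1}^Nf(\theta_k)-N\hat f_0,
\]
where the $\theta_k$ are the eigenangles of a Haar unitary matrix. By (F2), $1\le\mathbb Ee^{Y(f)}\le e^{Q(f)}$. The inequality $x^4\le24\cosh x$ and homogeneity then give $\mathbb EY(f)^4\le24e\,Q(f)^2$. The second derivative of $\mathcal G_N$ is a variance under the exponentially tilted law, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:hess}
0\le\frac{d^2}{dt^2}\mathcal G_N(u+tf)\le\mathbb E\big[Y(f)^2e^{Y(u+tf)}\big]\le9\,Q(f)\,e^{2Q(u+tf)}.
\end{equation}
The first derivative at $t=0$ is $\mathcal L_N(f)=\int f(\varrho_N-N)\,dm$, where $\varrho_N\ge0$ is the one-point density of the law tilted by $e^{Y(u)}$. The convex functions $t\mapsto\mathcal G_N(u+tf)$ converge to $Q(u+tf)$. Their derivatives therefore converge, and $\mathcal L_N(f)\to2Q(u,f)$.

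\textit{Step 2: Integrability along the pencil.}
For $y<0$ we have $\log S^y=u+h_y$ with $h_y=\ell(w+y)$. Put $\Pi(s)=\int_{-\infty}^s\ell$. Since $\ell$ is increasing and $1$-Lipschitz,
\begin{equation}\label{eq:hy}
\int_{-\infty}^0h_y\,dy=\Pi(w),\qquad
\int_{-\infty}^0|\Delta h_y|\,dy=|\Delta\Pi(w)|,\qquad|\Delta h_y|\le|\Delta w|.
\end{equation}
The function $\Pi(s)-\frac12\max(s,0)^2$ is Lipschitz. Considering equal and opposite signs of $w(\omega)$ and $w(\omega')$ separately, we get
\[
|\Delta\Pi(w)|\le|\Delta w|+|\Delta(w^2)|+|\Delta w|^2.
\]
The Besov embedding $H^{1/2}\subset B^{1/4}_{4,4}$ \cite[Chapter~3]{ST} states that $|\Delta w|^4/|e^{\ii\omega}-e^{\ii\omega'}|^2$ is integrable. Thus $\Pi(w)\in H^{1/2}$. By \eqref{eq:hy}, $Q(h_y)\le Q(w)$ and
\[
\int_{-\infty}^0Q(h_y)\,dy\le\sqrt{Q(w)\,Q(\Pi(w))}<\infty.
\]

By \eqref{eq:hess}, the remainder $\mathcal G_N(u+h_y)-\mathcal G_N(u)-\mathcal L_N(h_y)$ lies in $[0,CQ(h_y)]$, uniformly in $N$ and $y$. It tends to $Q(h_y)$. Tonelli's theorem gives $\int_{-\infty}^0\mathcal L_N(h_y)\,dy=\mathcal L_N(\Pi(w))$. Hence
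\[
\int_{-\infty}^0\big[\mathcal G_N(u+h_y)-\mathcal G_N(u)\big]dy\longrightarrow2Q(u,\Pi(w))+\int_{-\infty}^0Q(h_y)\,dy.
\]
Exchanging $S_1$ and $S_2$ treats $y>0$. By \eqref{eq:E},
\[
E_N\longrightarrow2\int_\R\big[Q(\log S^y)-Q(\log S_*^y)\big]\,dy.
\]

\textit{Step 3: Evaluation of the limit.}
Insert \eqref{eq:douglas}. The resulting triple integral converges absolutely by \eqref{eq:hy}, so we may integrate first in $y$. With $f=(u+v)/2$,
\[
\Delta\log S^y=\Delta f+\Delta\ell_0(w+y),\qquad\Delta\log S_*^y=\Delta f+\tfrac12\sgn(y)\,\Delta w.
\]
The scalar case of Lemma~\ref{lem:rep} gives $2\int_\R[\Delta\ell_0(w+y)-\frac12\sgn(y)\Delta w]\,dy=\Delta(w^2)$. Together with \eqref{eq:Psi}, this yields
\[
\int_\R\big[(\Delta\log S^y)^2-(\Delta\log S_*^y)^2\big]dy=\Delta f\,\Delta(w^2)-\Psi(\Delta w),
\]
and \eqref{eq:regular} follows.
\end{proof}

\section{Extension to Singular Spectra}

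A power singularity or a jump takes $\log S$ out of $H^{1/2}$. We now determine how $E_N$ grows in their presence.

\subsection{Spectral Models with Zeros, Poles and Jumps}

For $a\in\mathbb C$ with $\re a>-1/2$, define on $\R\setminus\{0\}$
\[
\rho_a(x)=|x|^{2\re a}\,e^{\pi(\im a)\sgn x}.
\]
The real part of $a$ describes a zero or an integrable pole, and the imaginary part describes a jump. Fix a finite nonempty set $Z\subset\T$ and $\kappa\in(0,1]$. We consider densities whose logarithm is locally Lipschitz off $Z$ and which satisfy, for some $K\ge1$,
\begin{equation}\label{eq:class}
\begin{aligned}
|(\log S)'(\omega)|&\le K/\operatorname{dist}(\omega,Z)&&\text{for a.e. }\omega,\\
|\log S(\zeta+x)-\log\sigma_\zeta(x)|&\le K|x|^\kappa&&\text{for }\zeta\in Z,\ 0<|x|\le1/K.
\end{aligned}
\end{equation}
We call $\sigma_\zeta$ the local profile at $\zeta$. A pair $S_1,S_2$ is \emph{admissible} if both densities satisfy \eqref{eq:class}, with respective profiles
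\[
e^{u_\zeta}\rho_{a_\zeta}\quad\text{and}\quad e^{v_\zeta}\rho_{b_\zeta},\qquad
u_\zeta,v_\zeta\in\R,\quad\re a_\zeta,\ \re b_\zeta>-\tfrac12.
\]
Exponents may vanish, so the two spectra need not be singular at the same points. The class contains stationary ARFIMA and seasonal long-memory spectra, fractional Gaussian noise, noninvertible ARMA spectra, and piecewise Lipschitz spectra bounded away from zero. The density $f_a$ satisfies \eqref{eq:class} with $Z=\{0\}$, $\kappa=1$ and profile $\rho_a$.

For an admissible pair, every $S^y$ satisfies \eqref{eq:class} with the same $K$ and with profiles $e^{u_\zeta}\rho_{a_\zeta}+e^{y+v_\zeta}\rho_{b_\zeta}$.

\subsection{Uniform Localization of the Prediction Error}

The classical prediction formula (see \cite{Simon}) reads
\begin{equation}\label{eq:pred}
g_n(S)=\log\min_{\deg P\le n,\ P(0)=1}\int|P|^2S\,dm-\int\log S\,dm,
\end{equation}
and the minimizer has no zeros in the unit disc. By the Fej\'er--Riesz theorem, a nonzero trigonometric polynomial $R\ge0$ of degree at most $n$ equals $t|P|^2$, where $P(0)=1$, $P$ has no zeros in the open disc, and $\log t=\int\log R\,dm$. Minimizing over $t$ gives the Itakura--Saito form \cite{IS} of \eqref{eq:pred}:
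\begin{equation}\label{eq:IS}
g_n(S)=\min_{R\ge0,\ \deg R\le n}\int\Phi(RS)\,dm,\qquad\Phi(t)=t-1-\log t.
\end{equation}
The integrand is nonnegative, local, and convex in $R$.

To define the corresponding problem on the line, let $\mathcal B$ be the cone of nonnegative continuous functions of at most polynomial growth whose distributional Fourier transform is supported in $[-1,1]$. Set
\[
\mathcal F(\sigma)=\inf_{r\in\mathcal B}\frac1{2\pi}\int_\R\Phi(r\sigma)\,dx.
\]
This value is unchanged when $\sigma$ is multiplied by a positive constant.

\begin{proposition}[Uniform localization]\label{prop:local}
Let $S$ satisfy \eqref{eq:class}, where each $\sigma_\zeta$ is a nonzero combination of $\rho_{a_\zeta}$ and $\rho_{b_\zeta}$ with nonnegative coefficients. Then
\[
\Big|n\,g_n(S)-\sum_{\zeta\in Z}\mathcal F\big(\sigma_\zeta(\cdot/n)\big)\Big|\le Cn^{-\kappa/6}\qquad(n\ge n_0),
\]
and each term of the sum lies in $[0,C]$. The constants $C$ and $n_0$ depend only on $Z$, $K$, $\kappa$ and the exponents.
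\end{proposition}

\begin{proof}
Throughout, $n$ is large and all constants have the stated dependence. Fix a Schwartz function $\phi$ with $0\le\phi\le1=\phi(0)$ and Fourier support in $[-\frac12,\frac12]$. Put
\[
L=n^{\kappa/3},\qquad\lambda=1-1/L,\qquad\psi(x)=\lambda\,\phi(x/L).
\]
We use the elementary relations, valid for $t,\theta>0$ and $0<\eta\le1$,
\begin{equation}\label{eq:Phi}
\Phi(\theta t)=\Phi(t)+(\theta-1)(t-1)+\Phi(\theta),\qquad|t-1|\le\eta+C\Phi(t)/\eta.
\end{equation}

\textit{Step 1: Rescaled weights and reference approximants.}
Let $W(x)=S(x/n)$, with singular set $\mathcal Z=n(Z+2\pi\mathbb Z)$. By \eqref{eq:IS}, $2\pi ng_n(S)$ is the minimum of $\int_0^{2\pi n}\Phi(rW)\,dx$ over the $2\pi n$-periodic $r\in\mathcal B$. For $\xi\in\mathcal Z$ corresponding to $\zeta\in Z$, define
\[
c_\xi=\sigma_\zeta(1/n),\qquad W_\xi(x)=W(\xi+x)/c_\xi,\qquad M_\xi(x)=\sigma_\zeta(x/n)/c_\xi.
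\]
The weight $M_\xi$ is a convex combination of $\rho_{a_\zeta}/\rho_{a_\zeta}(1)$ and $\rho_{b_\zeta}/\rho_{b_\zeta}(1)$. Since $(L^2/n)^\kappa\le1/L$, condition \eqref{eq:class} gives
\begin{equation}\label{eq:close}
\Big|\log\frac{U_2(x)}{U_1(\lambda x)}\Big|\le\frac CL
\qquad\text{for }0<|x|\le L^2\text{ and }U_1,U_2\in\{W_\xi,M_\xi\}.
\end{equation}

Let $U$ be $W_\xi$ or $M_\xi$, and let $d(x)$ be the distance from $x$ to $\mathcal Z-\xi$ or to $\{0\}$, respectively. Define $\widetilde U$ by replacing $\log U$ with its affine interpolant on each component of $\{d\le1\}$. Then $\widetilde U(0)\asymp1$, $|(\log\widetilde U)'|\le C/(1+d)$, and for some $c\in(0,1)$,
\[
C^{-1}d^{\,C}\le U/\widetilde U\le Cd^{\,c-1}\qquad\text{on }\{d\le1\}.
\]
Integrating the derivative bound gives $\widetilde U(x)/\widetilde U(x-t)\le(1+|t|)^C$ for all $x,t$. In the periodic case we first reduce $t$ modulo the period, so that at most $|Z|$ singular points are crossed. Consequently, for every interval $J\ni x$ of length $1/2$,
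\begin{equation}\label{eq:temp}
C^{-1}(1+|x|)^{-C}\le\int_JU,\qquad\int_J\big(U+|\log U|\big)\le C(1+|x|)^C.
\end{equation}

Set $r_U=(\int\phi)^{-1}\,\phi*(1/\widetilde U)$. This function is positive, has Fourier support in $[-\frac12,\frac12]$, and is periodic if $U$ is. The ratio bound gives $r_U\widetilde U\asymp1$. We also have
\[
\Big|\frac{\widetilde U(x)}{\widetilde U(x-t)}-1\Big|\le\frac{C(1+|t|)^C}{1+d(x)}.
\]
For $|t|\le(1+d(x))/2$ this follows from the derivative bound, and otherwise from the ratio bound. Hence $|r_U\widetilde U-1|\le C/(1+d)$, and
\begin{equation}\label{eq:ref}
\Phi(r_UU)\le C\min\big(d^{\,c-1},d^{-2}\big).
\end{equation}
In particular, $ng_n(S)\le C$ and $\mathcal F(M_\xi)\le C$. Since $1-\psi(x)\le1/L+C\min(1,x^2/L^2)$, we have
\begin{equation}\label{eq:cut}
\int_\R(1-\psi(x))\min\big(|x|^{c-1},x^{-2}\big)\,dx\le C/L.
\end{equation}

\textit{Step 2: Transfer between a weight and its local profile.}
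Let $U_1,U_2\in\{W_\xi,M_\xi\}$. Suppose that $r\in\mathcal B$ satisfies $\int_J\Phi(rU_1)\le C$ on every interval $J$ of length $2L^2$. We claim that
\begin{equation}\label{eq:transfer}
\int_\R\psi(x)\,\Phi\big(r(\lambda x)U_2(x)\big)\,dx\le\int_{|x|\le L^2}\Phi(rU_1)\,dx+CL^{-1/2}.
\end{equation}

We first bound $r$. For fixed $x_0$, the function $h=r\,\phi(\cdot-x_0)$ attains its maximum at some $x_1$ and has Fourier support in $[-2,2]$. Bernstein's inequality gives $h\ge h(x_1)/2$ on $J=[x_1-\frac14,x_1+\frac14]$. By \eqref{eq:Phi}, $\int_JrU_1\le C$. Using \eqref{eq:temp} and the decay of $\phi$, we obtain
\[
r(x_0)\le h(x_1)\le2\sup_J\phi(\cdot-x_0)\,\frac{\int_JrU_1}{\int_JU_1}\le C(1+|x_0|)^C.
\]

Now put $t(x)=(rU_1)(\lambda x)$ and $\theta(x)=U_2(x)/U_1(\lambda x)$. On $|x|\le L^2$, \eqref{eq:close} and \eqref{eq:Phi} with $\eta=L^{-1/2}$ give
\[
\Phi(\theta t)\le(1+CL^{-1/2})\Phi(t)+CL^{-3/2}.
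\]
Since $\psi\le1$ and $\int\psi\le CL$, this region contributes at most the right side of \eqref{eq:transfer}. On $|x|>L^2$ use
\[
\Phi(\theta t)\le r(\lambda x)U_2(x)+\Phi(t)+|\log\theta|.
\]
By \eqref{eq:temp} and the bound on $r$, the integral of the right side over a unit interval at $x$ is at most $C|x|^C$. In this region $\psi(x)\le C_k|x|^{-k}$ for every $k$, because $|x|/L\ge|x|^{1/2}$. Its contribution is therefore $O(1/L)$, and \eqref{eq:transfer} follows.

\textit{Step 3: The lower bound for $ng_n(S)$.}
Let $r$ be the periodic minimizer for $W$, and put $r_\xi=c_\xi\,r(\xi+\cdot)$. Then
\[
\psi\,r_\xi(\lambda\,\cdot)+(1-\psi)\,r_{M_\xi}\in\mathcal B.
\]
Convexity of $\Phi$ and \eqref{eq:ref}--\eqref{eq:transfer} give
\[
2\pi\mathcal F(M_\xi)\le\int_{|x-\xi|\le L^2}\Phi(rW)\,dx+CL^{-1/2}.
\]
These windows are disjoint, since $L^2=o(n)$. Summing over the points $\xi$ of one period gives $\sum_\xi\mathcal F(M_\xi)\le ng_n(S)+CL^{-1/2}$.

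\textit{Step 4: The upper bound for $ng_n(S)$.}
Choose $r_\xi\in\mathcal B$, depending only on $\xi$ modulo the period, with $\int_\R\Phi(r_\xi M_\xi)\le2\pi\mathcal F(M_\xi)+1/L$. Let $r_W$ be the approximant of Step~1 for $W$, which is a translate and multiple of any $W_\xi$. Define
\[
r(x)=\sum_{\xi\in\mathcal Z}\psi(x-\xi)\,\frac{r_\xi(\lambda(x-\xi))}{c_\xi}
+\Big(1-\sum_{\xi\in\mathcal Z}\psi(x-\xi)\Big)r_W(x).
\]
The points of $\mathcal Z$ are at least $cn$ apart, so $\sum_\xi\psi(x-\xi)\le\lambda+C(L/n)^2\le1$. Thus $r$ is a pointwise convex combination of nonnegative functions. It is periodic, and it lies in $\mathcal B$ by Poisson summation.

Apply convexity of $\Phi$ and integrate over one period. The first sum unfolds into one integral \eqref{eq:transfer} for each $\xi$ in a period, with $U_1=M_\xi$ and $U_2=W_\xi$. In the last term, bound the coefficient by $1-\psi(x-\xi)$, with $\xi$ the nearest singular point, and use \eqref{eq:ref} and \eqref{eq:cut}. This gives $ng_n(S)\le\sum_\xi\mathcal F(M_\xi)+CL^{-1/2}$, with the sum over one period. Since $L^{-1/2}=n^{-\kappa/6}$, the proof is complete.
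\end{proof}

The far ends of the pencil need only a crude estimate.

\begin{lemma}[Ends of the pencil]\label{lem:ends}
For an admissible pair, all $n\ge1$ and all $y\in\R$,
\[
|g_n(S^y)-g_n(S_1)|\le Cn^Ce^{cy},\qquad|g_n(S^y)-g_n(S_2)|\le Cn^Ce^{-cy}.
\]
\end{lemma}

\begin{proof}
By Bernstein's inequality, a polynomial of degree at most $n$ satisfies $|P|\ge\|P\|_\infty/2$ on an arc of length $1/n$. The integral of $S_1$ over that arc is at least $C^{-1}n^{-C}$. Hence $\int|P|^2S_2\,dm\le Cn^C\int|P|^2S_1\,dm$. Passing from $S_1$ to $S^y$ therefore changes the two terms of \eqref{eq:pred} by at most $\log(1+Cn^Ce^y)$ and $\int\log(1+e^yS_2/S_1)\,dm$. Now use $\log(1+x)\le x^c/c$, with $c\in(0,1)$ so small that $(S_2/S_1)^c\in L^1$. The second bound is symmetric.
\end{proof}

\subsection{Crossover between Two Exponents}

Fix $a,b$ with real parts above $-1/2$, and write $\nu=b-a=\delta+\ii\tau$. Define
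\[
F(y)=F_{a,b}(y)=\mathcal F(\rho_a+e^y\rho_b),\qquad
F_*(y)=|a|^2\mathbf 1_{y<0}+|b|^2\mathbf 1_{y\ge0}.
\]
Proposition~\ref{prop:local} and \eqref{eq:pure} show that $\mathcal F(\rho_a)=|a|^2$. The proposition also gives
\begin{equation}\label{eq:model}
n\,g_n(f_a+e^yf_b)=F(y-2\delta\log n)+O(n^{-1/6}),
\end{equation}
uniformly in $y$. Thus $F$ is a uniform limit of continuous functions, and so is continuous. By Lemma~\ref{lem:ends}, $|F(y)-|a|^2|\le Cn^Ce^{cy}+Cn^{-1/6}$ for all large $n$, and there is a symmetric bound for $|F(y)-|b|^2|$. Taking $n=\lceil e^{c'|y|}\rceil$ with $c'$ small gives
\begin{equation}\label{eq:Fdecay}
|F(y)-F_*(y)|\le Ce^{-c|y|}.
\end{equation}

Only the integral of $F-F_*$ enters the coefficient of $\log N$, and it can be computed exactly. Put
\begin{equation}\label{eq:Lambda}
\Lambda(\delta,\tau)=\int_0^\infty\left[
\frac{\delta\tanh(\delta t)\cos^2(\tau t)+\delta\coth(\delta t)\sin^2(\tau t)}{t\sinh^2t}
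-\frac{\delta^2+\tau^2}{t^2}\right]dt,
\end{equation}
where $\delta\coth(\delta t)$ means $1/t$ if $\delta=0$.

\begin{proposition}[Integral of the crossover function]\label{prop:sum}
With $\gamma$ as in \textup{(F3)},
\[
\mathcal I(a,b):=\int_\R(F-F_*)\,dy=2\delta\big[\gamma(a)-\gamma(b)\big]+\Lambda(\delta,\tau).
\]
\end{proposition}

\begin{proof}
Since $F_{b,a}(y)=F_{a,b}(-y)$, both sides are symmetric in $a$ and $b$. We may assume $\delta\ge0$.

\textit{Step 1: The case $\delta=0$.}
Here $\rho_a+e^y\rho_b$ is a multiple of $\rho_{(a+b)/2+\ii\vartheta(y)}$, where
\[
2\pi\vartheta(y)=\ell_0(y+\pi\tau)-\ell_0(y-\pi\tau).
\]
Thus $F=|(a+b)/2+\ii\vartheta|^2$. The function $\vartheta$ is odd and tends exponentially to $\pm\tau/2$ at $\pm\infty$. By \eqref{eq:Psi},
\[
\mathcal I(a,b)=\int_\R(\vartheta^2-\tau^2/4)\,dy=-\Psi(2\pi\tau)/4\pi^2.
\]
This function of $\tau$ and $\Lambda(0,\tau)$ are both even and vanish at $0$. Their second derivatives agree, by the standard integral $\int_0^\infty[\cos(2\tau t)/\sinh^2t-t^{-2}]\,dt=-\pi\tau\coth\pi\tau$. Hence they coincide.

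\textit{Step 2: A comparison determinant for $\delta>0$.}
For $0<\eps<1$ let
\[
S_\eps=\eps^{2\delta}f_a+f_b=f_ae^V,\qquad V=\log(\eps^{2\delta}+f_\nu),\qquad\eta=\min(2\delta,1).
\]
We check that \eqref{eq:FH} holds for this $V$, although it may have a cusp. For fixed $\eps$, $V$ is continuous and $|V'(\omega)|\le C_\eps|\omega|^{\eta-1}$ on $[-\pi,\pi]$. Its standard mollifications $V_j$ obey the same bound with a constant independent of $j$. Proposition~\ref{prop:local} gives
\[
g_n(f_ae^{V_j})=|a|^2/n+O(n^{-1-\eta/6})
\]
uniformly in $j$, so the convergence in \eqref{eq:FH} is uniform in $j$. Since $V'\in L^q$ for some $q>1$, the Hausdorff--Young inequality shows that $V_j\to V$ in $H^{1/2}$ and that the Fourier coefficients converge in $\ell^1$. Exchanging the limits in $j$ and $N$ gives
\begin{equation}\label{eq:Eeps}
\mathcal E(\eps):=\lim_{N\to\infty}\big[G_N(S_\eps)-|a|^2\log N\big]=\gamma(a)+Q(V)-2\re\big(\bar aV_+(1)\big).
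\end{equation}

\textit{Step 3: Relation with the crossover function.}
By \eqref{eq:model} and \eqref{eq:pure}, for $n\ge1$,
\[
g_n(S_\eps)-g_n(f_b)=\frac{F(-2\delta\log(n\eps))-|b|^2}{n}+e_n(\eps),
\]
where $|e_n(\eps)|\le Cn^{-7/6}$ for $n\ge n_0$, uniformly in $\eps$. For each fixed $n$, $e_n(\eps)\to0$ as $\eps\to0$. Hence $\sum_n|e_n(\eps)|\to0$. Also $g_0(S_\eps)\to g_0(f_b)$.

Sum over $n<N$, write $F=(F-F_*)+F_*$, and let first $N\to\infty$ and then $\eps\to0$. By continuity of $F$ and \eqref{eq:Fdecay}, the terms with $F-F_*$ form a Riemann sum converging to
\[
\int_0^\infty(F-F_*)(-2\delta\log x)\,\frac{dx}x=\frac{\mathcal I(a,b)}{2\delta}.
\]
The remaining terms equal $(|a|^2-|b|^2)\sum_{1/\eps<n<N}1/n$, and this last sum is $\log(N\eps)+O(\eps)$. Using \eqref{eq:FH} for $f_b$, we conclude that
\begin{equation}\label{eq:match}
\frac{\mathcal I(a,b)}{2\delta}=\lim_{\eps\to0}\big[\mathcal E(\eps)+(|b|^2-|a|^2)\log\eps\big]-\gamma(b).
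\end{equation}

\textit{Step 4: The scaling limit of $V$.}
With $z=e^{\ii\omega}$, split $V=V^0+V^1$, where
\[
V^0=\log\big|(1+\eps-z)^\nu\big|^2,\qquad
V^1=\Xi\Big(\frac{1-z}\eps\Big),\qquad
\Xi(s)=\log\frac{1+|s^\nu|^2}{|(1+s)^\nu|^2}.
\]
Put $r=1/(1+\eps)$. For $k\ge1$ the $k$th Fourier coefficient of $V^0$ is $-\nu r^k/k$. Therefore
\[
Q(V^0)=-|\nu|^2\log(2\eps)+o(1),\quad V^0_+(1)=\nu\log\eps+o(1),\quad
Q(V^0,V^1)=-\re\big(\bar\nu V^1_+(r)\big).
\]
As $\eps\to0$, $V^1(\eps x)\to\chi(x):=\Xi(-\ii x)$. The formula for $\Xi$ and its symmetry $\Xi(1/s)=\Xi(s)$ give
\begin{equation}\label{eq:dom}
|V^1(\eps x)|+|x\,\partial_xV^1(\eps x)|\le C\min\big(|x|,|x|^{-1}\big)^\eta\qquad(0<|x|\le\pi/\eps).
\end{equation}
Dominated convergence in the Cauchy integral $V^1_+(s)=\int s\,(e^{\ii\omega}-s)^{-1}V^1\,dm$ yields
\[
V^1_+(1)\to\frac1{2\pi\ii}\int_\R\frac{\chi(x)}x\,dx=0,\qquad
2Q(V^0,V^1)\to X_1:=-\frac1\pi\int_\R\frac{\delta-\tau x}{1+x^2}\,\chi(x)\,dx.
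\]
The first integral vanishes because $\chi(-1/x)=\chi(x)$. Likewise, \eqref{eq:douglas} gives
\[
Q(V^1)\to X_2:=\frac1{8\pi^2}\iint_{\R^2}\Big(\frac{\chi(x)-\chi(x')}{x-x'}\Big)^2dx\,dx'.
\]
For domination here, use the derivative bound in \eqref{eq:dom} when $\frac12\le x/x'\le2$ and the size bound otherwise. The pairs in $[-\pi,\pi]^2$ with $|\omega-\omega'|>3\pi/2$ contribute $O(\eps^{2\eta})$, since $V^1$ has Lipschitz constant $O(\eps^\eta)$ on the half-circle centered at $\pi$.

\textit{Step 5: Evaluation of $X_1$ and $X_2$.}
Write $\chi(\pm e^s)=\chi_{\mathrm e}(s)\pm\chi_{\mathrm o}(s)$ for $s\in\R$. Then
\begin{align*}
\chi_{\mathrm e}(s)&=\tfrac12\big[\ell(2\delta s+\pi\tau)+\ell(2\delta s-\pi\tau)\big]-\delta\,\ell(2s),\\
\chi_{\mathrm o}(s)&=\tfrac12\big[\ell(2\delta s+\pi\tau)-\ell(2\delta s-\pi\tau)\big]-2\tau\arctan e^s.
\end{align*}
These functions are even and odd, respectively, and decay exponentially. With $\hat h(\beta)=\int h(s)e^{-\ii\beta s}ds$, the transforms of $\ell''$ and $1/\cosh$ are $\pi\beta/\sinh(\pi\beta)$ and $\pi/\cosh(\pi\beta/2)$. In the variable $t=\pi\beta/2\delta$, it follows that
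\[
\hat\chi_{\mathrm e}=-\frac\pi\beta(p_1-q_1),\qquad\hat\chi_{\mathrm o}=-\frac{\ii\pi}\beta(p_2-q_2),
\]
where
\[
p_1=\frac{\cos\tau t}{\sinh t},\quad q_1=\frac\delta{\sinh\delta t},\quad
p_2=\frac{\sin\tau t}{\sinh t},\quad q_2=\frac\tau{\cosh\delta t}.
\]
Set $k_1=\tanh\delta t$ and $k_2=\coth\delta t$. Since $\chi_{\mathrm o}$ is odd, and the transform of $\tanh$ is $-\ii\pi/\sinh(\pi\beta/2)$ in the principal value sense, Plancherel's theorem gives
\[
X_1=\frac1\pi\int_\R\Big(\tau\chi_{\mathrm o}\tanh s-\frac{\delta\chi_{\mathrm e}}{\cosh s}\Big)ds
=\int_0^\infty\sum_{j=1}^2k_jq_j(p_j-q_j)\,\frac{dt}t.
\]
By Douglas' formula, $4\pi X_2$ is the Dirichlet integral of the harmonic extension of $\chi$ to the upper half-plane. The logarithm maps that half-plane onto a strip of width $\pi$. There the Dirichlet-to-Neumann multipliers for equal and opposite boundary data are $\beta\tanh(\pi\beta/2)$ and $\beta\coth(\pi\beta/2)$. Hence
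\[
X_2=\frac1{4\pi^2}\int_\R\beta\big(k_1|\hat\chi_{\mathrm e}|^2+k_2|\hat\chi_{\mathrm o}|^2\big)d\beta
=\frac12\int_0^\infty\sum_{j=1}^2k_j(p_j-q_j)^2\,\frac{dt}t.
\]
Finally, $\sum_jk_jq_j^2=2|\nu|^2/\sinh2\delta t$ and $\int_0^\infty(1/\sinh t-1/t)\,dt/t=-\log2$, so
\[
-|\nu|^2\log2=\frac12\int_0^\infty\Big(\sum_{j=1}^2k_jq_j^2-\frac{|\nu|^2}{\delta t}\Big)\frac{dt}t.
\]
Adding the last three displays completes the square and gives
\[
Q(V)+|\nu|^2\log\eps\longrightarrow\frac12\int_0^\infty\Big(\sum_{j=1}^2k_jp_j^2-\frac{|\nu|^2}{\delta t}\Big)\frac{dt}t=\frac{\Lambda(\delta,\tau)}{2\delta}.
\]
Insert this and $V_+(1)=\nu\log\eps+o(1)$ into \eqref{eq:Eeps} and \eqref{eq:match}. The logarithms cancel because $|\nu|^2+2\re(\bar a\nu)=|b|^2-|a|^2$, and the proposition follows.
\end{proof}

\subsection{Asymptotic Expansion of the Distance}

We can now integrate the localized prediction error along the pencil.

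\begin{theorem}[Finite-window AIRM for singular spectra]\label{thm:singular}
Let $S_1,S_2$ be an admissible pair, and write $b_\zeta-a_\zeta=\delta_\zeta+\ii\tau_\zeta$. There is a real constant $C_0=C_0(S_1,S_2)$ such that
\begin{equation}\label{eq:main}
\boxed{D_N(S_1,S_2)=N\dF^2(S_1,S_2)+A\log^2N+B\log N+C_0+O\big(N^{-\kappa/6}\log N\big),}
\end{equation}
where, with $\gamma$ from \textup{(F3)} and $\Lambda$ from \eqref{eq:Lambda},
\begin{align*}
A&=-2\sum_{\zeta\in Z}\delta_\zeta\big(|b_\zeta|^2-|a_\zeta|^2\big),\\
B&=2\sum_{\zeta\in Z}\Big[\big(|b_\zeta|^2-|a_\zeta|^2\big)(v_\zeta-u_\zeta)
+2\delta_\zeta\big(\gamma(a_\zeta)-\gamma(b_\zeta)\big)+\Lambda(\delta_\zeta,\tau_\zeta)\Big].
\end{align*}
\end{theorem}

\begin{proof}
Both log-spectra are square integrable, so \eqref{eq:E} gives
\[
E_{n+1}-E_n=2\int_\R\big[g_n(S^y)-g_n(S_*^y)\big]\,dy.
\]
Let $F_\zeta$ and $F_{\zeta,*}$ be the functions $F$ and $F_*$ for the exponents $a_\zeta,b_\zeta$. Put $h_\zeta=v_\zeta-u_\zeta-2\delta_\zeta\log n$. Proposition~\ref{prop:local} gives, uniformly in $y$,
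\[
n\big[g_n(S^y)-g_n(S_*^y)\big]=\sum_{\zeta\in Z}\big[F_\zeta(y+h_\zeta)-F_{\zeta,*}(y)\big]+O(n^{-\kappa/6}).
\]
We use this for $|y|\le C_1\log n$. If $C_1$ is large enough, Lemma~\ref{lem:ends} and \eqref{eq:Fdecay} show that the left side and the sum each have integral $O(1/n)$ over the remaining values of $y$. Translating the step function shows that
\[
\int_\R\big[F_\zeta(y+h_\zeta)-F_{\zeta,*}(y)\big]\,dy=\mathcal I(a_\zeta,b_\zeta)+\big(|b_\zeta|^2-|a_\zeta|^2\big)h_\zeta.
\]
By Proposition~\ref{prop:sum},
\[
E_{n+1}-E_n=\frac{2A\log n+B}{n}+O\big(n^{-1-\kappa/6}\log n\big).
\]
The increments of $E_n-A\log^2n-B\log n$ are therefore $O(n^{-1-\kappa/6}\log n)$. Summing them proves \eqref{eq:main}.
\end{proof}

\subsection{Discussion and Scope}

The results carry over to the shape distance of \cite[Section~4]{YLY}. For $\mathbf C_N(S)=\bR_N(S)/\det\bR_N(S)^{1/N}$, that paper records the identity
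\[
\dA^2\big(\mathbf C_N(S_1),\mathbf C_N(S_2)\big)=D_N(S_1,S_2)-\frac1N\log^2\frac{\det\bR_N(S_2)}{\det\bR_N(S_1)}.
\]
The left side is scale invariant, so we may rescale $S_2$ to have $\int\log(S_2/S_1)\,dm=0$. The subtracted term is then $(G_N(S_2)-G_N(S_1))^2/N$. It is $o(N)$ when both log-spectra lie in $L^2$, and $O(N^{-1}\log^2N)$ under the hypotheses of Theorem~\ref{thm:regular} or~\ref{thm:singular}. After this rescaling, the shape distance thus has the same limit and the same expansions as $D_N$.

Theorem~\ref{thm:range} is an exact characterization. Theorems~\ref{thm:regular} and~\ref{thm:singular} give sufficient conditions and concern scalar processes. In Theorem~\ref{thm:singular} we prove that $C_0$ exists but do not evaluate it, and we do not claim that the exponent $\kappa/6$ is optimal.

\section{Worked Examples}

\subsection{Spectra with a Flat Zero}

Let $S_1(\omega)=\exp(-|\omega|^{-\beta})$ on $[-\pi,\pi]$, with $\beta>0$. By Theorem~\ref{thm:range}, consistency holds against every second model exactly when $\beta<1/2$. For $1/2\le\beta<1$, the spectrum is continuous and satisfies Szeg\H{o}'s condition $\log S_1\in L^1$. Nevertheless, there are continuous spectra arbitrarily close to it, both uniformly and in $\dF$, for which $D_N/N\to\infty$.

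\subsection{Fractionally Integrated Noise}

Let $S_j=|1-e^{\ii\omega}|^{-2d_j}$ with $d_j<1/2$. Theorem~\ref{thm:singular} gives
\[
D_N=\frac{\pi^2}3(d_1-d_2)^2N+2(d_1+d_2)(d_1-d_2)^2\log^2N+B\log N+C_0+o(1),
\]
with $B=4(d_1-d_2)[\gamma(-d_1)-\gamma(-d_2)]+2\Lambda(d_1-d_2,0)$. For two distinct long-memory models, where $d_1,d_2>0$, the quantity $D_N/N$ therefore approaches its limit from above, at the exact rate $N^{-1}\log^2N$.

\subsection{An Exactly Solvable Pair}

The case $d_1=0$, $d_2=-1$ can be checked independently. Here $\gamma(0)=\gamma(1)=0$ and $\Lambda(1,0)=-2\log2$, so the theorem gives $A=-2$ and $B=-4\log2$.

On the other hand, $\bR_N(S_1)=\bI$, and $\bR_N(S_2)$ has eigenvalues $4\sin^2(kh/2)$ for $1\le k\le N$, with $h=\pi/(N+1)$. Euler--Maclaurin summation and Stirling's formula give
\[
\sum_{k=1}^N\log^2\big(4\sin^2\tfrac{kh}2\big)=\frac{\pi^2}3N-2\log^2h+4\log(2\pi)\log h+\text{const}+o(1).
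\]
Substituting $\log h=\log\pi-\log N+O(1/N)$ produces $-2\log^2N-4\log2\,\log N$, in agreement with the theorem.

\section{Conclusion}

A stationary model is consistent with the spectral Fisher--Rao distance against all other models precisely when the log-determinant of its density is square integrable. For scalar spectra, the error in the squared distance tends to an explicit constant under an $H^{1/2}$ condition. In the presence of zeros, poles and jumps, it is a polynomial of degree at most two in $\log N$, up to a polynomially small remainder. The two leading coefficients of that polynomial are explicit sums over the singularities, and the same expansions hold for the determinant-normalized shape distance.

\end{document}
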